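# Convergence Under Every Relaxation Characterizes the Limit Points of Sketch-and-Project

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarman, Mankovich and Moorman showed that randomized extended Kaczmarz is a limit of sketch-and-project (SAP) methods. We ask which methods are such limits, and find that convergence alone decides. Consider an iteration that samples from finitely many, possibly oblique, projections with a common fixed point. Under the usual nondegeneracy condition, it converges almost surely for every relaxation parameter $\omega\in(0,2)$ if and only if it is a limit point of SAP. The limit points are block triangular cascades of SAP methods. A cascade with $d$ levels obeys the SAP convergence bound up to a factor of order $k^{d-1}$, and this exponent is sharp. Every other method diverges exponentially, almost surely, for all $\omega<2$ close enough to $2$. As a consequence, the symmetry hypothesis of the Ostrowski–Reich theorem is necessary for randomized successive over-relaxation, up to row scaling and reducibility.

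## 1 Introduction

Many solvers for large linear systems repeatedly select a few equations and move the iterate so that they hold. Examples include randomized Kaczmarz [15], randomized Gauss–Seidel [9] and randomized extended Kaczmarz (REK) [17]. Repeating such a step changes nothing, so its action on the error is an idempotent matrix.

We therefore define a *projection method* by a solution $y^\star\in\mathbb R^n$, real matrices $P_1,\dots,P_q$ with $P_s^2=P_s$, and probabilities $p_1,\dots,p_q>0$. With relaxation parameter $\omega$, its iterates satisfy
$$
y^{k+1}-y^\star=G_{s_k}(y^k-y^\star),\qquad G_s=(1-\omega)I+\omega P_s, \tag{1}
$$
where the $s_k$ are drawn independently with probabilities $p_s$. The sketch-and-project (SAP) methods of Gower and Richtárik [7] are those whose projections are all orthogonal in one inner product $\langle x,By\rangle$. They may be relaxed freely.

**Theorem 1.1** (Gower and Richtárik [7]; Richtárik and Takáč [14]). *For a SAP method, let $\lambda$ be the smallest eigenvalue of $I-\mathbb E[P_s]$. For every $\omega\in(0,2)$,*
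$$
\mathbb E\|y^k-y^\star\|_B^2\le\big(1-\omega(2-\omega)\lambda\big)^k\|y^0-y^\star\|_B^2 .
$$

This is a randomized counterpart of the Ostrowski–Reich theorem [11], by which successive over-relaxation (SOR) converges for all $\omega\in(0,2)$ on symmetric positive definite systems.

Outside SAP, methods have been treated one class at a time. Du [2] analyzes REK and extended Gauss–Seidel. Lorenz, Rose and Schöpfer [10] give sufficient conditions for the convergence of Kaczmarz's method with a mismatched adjoint. Frommer and Szyld [4] prove convergence of randomized Gauss–Seidel under generalized diagonal dominance.

Jarman, Mankovich and Moorman [8] obtained REK from SAP by letting $B$ degenerate. They noted that the SAP convergence bound loses control of the solution iterates in this limit, and suggested that a larger framework remains to be found. Their example raises a question: *which projection methods are limit points of SAP, and what distinguishes them from the others?* We show that the limit points form the largest class to which convergence for all $\omega\in(0,2)$ can be extended.

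### 1.1 Organization

Notation and contributions follow in Sections 1.2 and 1.3, and Section 2 collects background. Section 3 describes the limit points algebraically. Section 4 states the main theorem and proves its convergence (4.1) and divergence (4.2) halves. Section 5 applies it to specific solvers, and Section 6 lists open questions.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|y\|_B^2=\langle y,By\rangle$, and $[X,Y]=XY-YX$. The rows and columns of $A$ are $A_{i:}$ and $A_{:j}$, its smallest nonzero singular value is $\sigma_{\min}(A)$, and $e_i$ is a coordinate vector.

The *reflections* of a method are $R_s=2P_s-I$, so that $R_s^2=I$. We put $\Gamma_k=G_{s_{k-1}}\cdots G_{s_0}$.

A family of matrices is *irreducible* if it has no common invariant subspace besides $0$ and $\mathbb R^n$. The *components* of a single square matrix $C$ are its principal submatrices on the strongly connected components of the graph with edges $\{i\to j:C_{ij}\ne0\}$.

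### 1.3 Contributions

Our main result, Theorem 4.1, is a dichotomy. A limit point of SAP satisfies the bound of Theorem 1.1 up to a polynomial factor, whose worst-case degree we determine. Any other projection method diverges exponentially for $\omega$ near $2$, with probability one, from almost every starting point, and for any positive sampling probabilities.

We also give a normal form for the limit points and a test for them that requires one spectral radius (Theorem 3.1).

Finally, we obtain necessary and sufficient conditions for randomized SOR and mismatched Kaczmarz to converge on the whole interval $(0,2)$. These assume no symmetry, diagonal dominance or smallness of the mismatch.

## 2 Background

### 2.1 Sketch-and-Project

Given a consistent system $My=c$, sketches $S_s$ and a symmetric positive definite $B$, SAP has error matrices
$$
P_s=I-B^{-1}M^TS_s\,(S_s^TMB^{-1}M^TS_s)^\dagger S_s^TM. \tag{2}
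$$
This is the $B$-orthogonal projection onto $\ker S_s^TM$. Conversely, idempotents for which every $BP_s$ is symmetric have the form (2), with $M=I$ and $S_s=(I-P_s)^T$.

**Definition 2.1.** A projection method is a *limit point of SAP* if there are SAP methods $(P_s^\epsilon)$, each with its own $B$, such that $P_s^\epsilon\to P_s$ for every $s$ as $\epsilon\to0$.

SAP methods themselves are included. The definition lets the sketches vary, whereas they are fixed in [8]. Section 3.2 shows that the two notions agree up to an embedding.

### 2.2 Randomized Extended Kaczmarz

REK computes $A^\dagger b$ starting from $(z^0,x^0)=(b,0)$. It samples a column $j$ and a row $i$ independently, in proportion to their squared norms, and sets
$$
z^{k+1}=z^k-\frac{A_{:j}^Tz^k}{\|A_{:j}\|^2}A_{:j},\qquad
x^{k+1}=x^k-\frac{A_{i:}x^k-b_i+z_i^{k+1}}{\|A_{i:}\|^2}A_{i:}^T .
$$
This is a projection method in $y=(z,x)$, and its errors stay in $\operatorname{col}(A)\times\operatorname{row}(A)$. In [8] it is obtained from SAP with $B=\operatorname{diag}(I,\epsilon I)$ as $\epsilon\to0$.

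### 2.3 Products of matrices

Protasov and Voynov [13] show that an irreducible semigroup of nonsingular matrices, all of spectral radius one, is orthogonal in a suitable basis. The implication (b)$\Rightarrow$(d) of Theorem 3.1 is essentially this fact, and they also use the Kronecker lifting in (c). We include a short proof for reflections.

Furstenberg [5] proved that random products of unimodular matrices grow exponentially if the generated group is unbounded and preserves no finite union of proper nonzero subspaces. We borrow his unitary representation and his idea of ruling out invariant measures. His theorem does not suffice here, since the growth exponent at $\omega=2$ can vanish (Remark 4.6). Inverse-logarithmic exponents near such degenerate points are known for particular $2\times2$ families [1, 6].

We use one operator inequality twice. For a bounded operator $T$ on a complex Hilbert space, let $w(T)=\sup_{\|f\|=1}|\langle Tf,f\rangle|$.

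**Theorem 2.2** (Berger's power inequality; see [12]). *For all $k\ge1$, $w(T^k)\le w(T)^k$.*

## 3 Identifying the limit points

### 3.1 Cascades

We call a method a *cascade of depth $d$* if, in some basis and for some partition into $d\times d$ blocks,
$$
P_s=Q_s+L_s\quad\text{for all }s, \tag{3}
$$
where $Q_s$ is a block diagonal orthogonal projection and $L_s$ is strictly block lower triangular. Each level thus runs a SAP method driven by the earlier levels. REK is a cascade of depth two. For such a partition we put
$$
B_\epsilon=\operatorname{diag}(I,\epsilon I,\dots,\epsilon^{d-1}I).
$$

**Theorem 3.1.** *For a projection method, the following are equivalent.*

- *(a) It is a limit point of SAP.*
- *(b) The traces of all finite products of its reflections are uniformly bounded.*
- *(c) The matrix $K=\mathbb E[R_s\otimes R_s]$ has spectral radius at most $1$.*
- *(d) It is a cascade.*

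*Proof.* (a)$\Rightarrow$(b). The reflections of a SAP method are $B$-isometries, so every product has trace in $[-n,n]$. This bound passes to limits.

(b)$\Rightarrow$(c). The numbers $\operatorname{tr}K^k=\mathbb E[(\operatorname{tr}R_{s_1}\cdots R_{s_k})^2]$ are bounded, so $\sum_kz^k\operatorname{tr}K^k$ is analytic in the unit disc. This series equals $\sum_\mu(1-\mu z)^{-1}$, summed over the eigenvalues of $K$. Hence every $|\mu|\le1$.

(c)$\Rightarrow$(d). Choose a basis in which the $P_s$ are block lower triangular with irreducible families on the diagonal. Then $K$ is block triangular after a permutation, and each of these families inherits (c). It therefore suffices to show that an irreducible family satisfying (c) is symmetric in some basis.

Apply Brouwer's theorem to the map $X\mapsto\mathbb E[R_s^TXR_s]$, divided by its trace, on the positive semidefinite matrices of trace one. We obtain a nonzero $B\succeq0$ with $\mathbb E[R_s^TBR_s]=\mu B$, and $\mu\le1$ by (c). If $Bx=0$, then $\mathbb E\langle R_sx,BR_sx\rangle=0$. Thus $\ker B$ is invariant, and so $B\succ0$.

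Change basis so that $B=I$. Since $R_s^2=I$,
$$
\mathbb E\|R_s-R_s^T\|_F^2=2\,\mathbb E\operatorname{tr}(R_s^TR_s)-2n=2n(\mu-1)\le0 .
$$
Hence every $R_s$ is symmetric.

(d)$\Rightarrow$(a). Put $F_s^\epsilon=P_s+B_\epsilon^{-1}L_s^TB_\epsilon$, so that $B_\epsilon F_s^\epsilon$ is symmetric. The $(i,j)$ block of the added term vanishes for $j\le i$ and is $O(\epsilon^{j-i})$ for $j>i$. Thus $F_s^\epsilon\to P_s$. For small $\epsilon$ define
$$
P_s^\epsilon=\frac1{2\pi \mathrm i}\oint_{|z-1|=1/2}(zI-F_s^\epsilon)^{-1}\,dz .
$$
As a spectral projection of a real $B_\epsilon$-self-adjoint matrix, this is a real $B_\epsilon$-orthogonal projection. It converges to the corresponding spectral projection of $P_s$, which is $P_s$. ∎

### 3.2 An embedding with fixed sketches

Once residuals are stored as auxiliary variables, every limit point can be reached by varying $B$ alone.

**Proposition 3.2.** *A method $(P_s)$ is a limit point of SAP if and only if $\widehat P_sJ=JP_s$ for all $s$, where $J$ is injective and $(\widehat P_s)$ is a limit of SAP methods with a fixed system and fixed sketches.*

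*Proof.* Condition (c) passes to invariant subspaces, which proves sufficiency.

For necessity, let $P_s^\epsilon\to P_s$ be SAP methods with matrices $B^\epsilon$. Take rank factorizations $I-P_s=V_sA_s$ and put $A_s^\epsilon=A_s(I-P_s^\epsilon)$, which tends to $A_s$. The rank of an idempotent is its trace. So for small $\epsilon$, the matrix $A_s^\epsilon$ has full row rank and its kernel is the range of $P_s^\epsilon$. Hence $I-P_s^\epsilon=V_s^\epsilon A_s^\epsilon$, where
$$
V_s^\epsilon=(B^\epsilon)^{-1}A_s^{\epsilon T}\big(A_s^\epsilon(B^\epsilon)^{-1}A_s^{\epsilon T}\big)^{-1}=(I-P_s^\epsilon)(A_s^\epsilon)^\dagger\longrightarrow V_s .
$$

Stack $A_1^\epsilon,\dots,A_q^\epsilon,I$ vertically to form $J_\epsilon$, and let $J=\lim J_\epsilon$. Let $S_s$ be the coordinate sketch that selects the $s$th block, so that $S_s^TJ_\epsilon=A_s^\epsilon$. Apply SAP to the system $\hat y=Jy^\star$ with these sketches and
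$$
\widehat B^{-1}=J_\epsilon(B^\epsilon)^{-1}J_\epsilon^T+\tau I,\qquad\tau>0.
$$
As $\tau\to0$, the matrices (2) tend to $I-J_\epsilon V_s^\epsilon S_s^T$. Taking $\tau=\tau(\epsilon)$ small enough, we obtain the limit $\widehat P_s=I-JV_sS_s^T$. Finally, $\widehat P_sJ=J-JV_sA_s=JP_s$. ∎

## 4 Analysis of relaxed projection methods

We now state the main result.

**Theorem 4.1.** *Consider the iteration (1).*

*(i) Suppose the method is a limit point of SAP, and hence a cascade of some depth $d\le n$. Then the eigenvalues of $I-\mathbb E[P_s]$ lie in $[0,1]$. If $\lambda$ is the smallest, then for every $\omega\in(0,2)$,*
$$
\mathbb E\|y^k-y^\star\|^2=O\big(k^{d-1}\rho^k\big),\qquad \rho=1-\omega(2-\omega)\lambda .
$$

*(ii) Suppose it is not a limit point. Then there are $c,\delta_0>0$ such that, for $\omega=2-\delta$ with $0<\delta<\delta_0$ and for Lebesgue-almost every $y^0$,*
$$
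\liminf_{k\to\infty}\frac1k\log\|y^k-y^\star\|\ \ge\ \frac{c}{\log^2(1/\delta)}\qquad\text{almost surely.}
$$

*(iii) The iterates converge to $y^\star$ almost surely, for every $y^0$ and every $\omega\in(0,2)$, if and only if the method is a limit point of SAP and $I-\mathbb E[P_s]$ is invertible.*

Invertibility is the nondegeneracy assumption of [7]. For rank-deficient problems, one applies the theorem on an invariant subspace containing the errors.

### 4.1 Convergence of limit points

By (3), $I-\mathbb E[P_s]$ has the same eigenvalues as the symmetric matrix $I-\mathbb E[Q_s]$, and these lie in $[0,1]$. If $\rho=0$, then $\omega=1$ and all $Q_s=0$. Each $P_s$ is then nilpotent and idempotent, hence zero. In all other cases, part (i) follows from an explicit bound.

**Theorem 4.2.** *Work in the basis of (3), let $\omega\in(0,2)$, and put $\gamma=\mathbb E\|L_s\|^2$. For $0<\epsilon\le1$,*
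$$
\mathbb E\|y^k-y^\star\|_{B_\epsilon}^2\le n\,(\rho+16\gamma\epsilon)^k\,\|y^0-y^\star\|_{B_\epsilon}^2. \tag{4}
$$
*Consequently, if $\rho>0$,*
$$
\mathbb E\|y^k-y^\star\|^2\le 3n\Big(1+\frac{16\gamma k}{\rho}\Big)^{d-1}\rho^k\,\|y^0-y^\star\|^2. \tag{5}
$$

In the $B_\epsilon$-norm the coupling between levels has size $\sqrt\epsilon$, so a direct estimate gives the factor $k^{2(d-1)}$. The proof shows that the coupling costs only $O(\epsilon)$.

*Proof.* Fix $s$ and drop it from the notation. Let $N=B_\epsilon^{1/2}LB_\epsilon^{-1/2}$ and $\beta=\|N\|$. The matrix polynomial with blocks $z^{i-j}L_{ij}$ vanishes at $z=0$ and is unitarily similar to $L$ when $|z|=1$. Schwarz's lemma at $z=\sqrt\epsilon$ gives $\beta\le\sqrt\epsilon\,\|L\|$.

In the scaled coordinates the step is $\widetilde G=H+\omega N$, where $H=(1-\omega)I+\omega Q$. The matrix $H$ is symmetric, and $H^2=I-\omega(2-\omega)(I-Q)$. Hence $\|H\|\le1$ and $\mathbb E[H^2]\preceq\rho I$.

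Idempotence of $Q+N$ gives $N=QN+NQ+N^2$, and therefore $QN^2=-QNQ$. Together these give
$$
N=[Q,Y]+(I-2Q)N^2,\qquad Y=[Q,N]. \tag{6}
$$
Here $\|Y\|\le\beta$, because $Y=\frac12[2Q-I,N]$.

Let $X$ be Hermitian with $\|X\|_F=1$, and put $u=\|[X,Q]\|_F$. Then
$$
\operatorname{tr}(XHXH)=\operatorname{tr}(X^2H^2)-\tfrac12\|[X,H]\|_F^2=\operatorname{tr}(X^2H^2)-\tfrac12\omega^2u^2 .
$$
Since $H$ commutes with $Q$,
$$
\operatorname{tr}(X[Q,Y]XH)=\operatorname{tr}\big(Y[XHX,Q]\big)=\operatorname{tr}\big(Y[X,Q]HX+YXH[X,Q]\big).
$$
This has modulus at most $2\beta u$, so (6) gives $|\operatorname{tr}(XNXH)|\le2\beta u+\beta^2$. Expanding $\widetilde G$, we find
$$
\begin{aligned}
\operatorname{tr}(X\widetilde GX\widetilde G^T)&\le\operatorname{tr}(X^2H^2)-\tfrac12\omega^2u^2+4\omega u\beta+(2\omega+\omega^2)\beta^2\\
&\le\operatorname{tr}(X^2H^2)+16\beta^2 .
\end{aligned} \tag{7}
$$

Now let $Z=U\Sigma V^*$ be a singular value decomposition of any complex matrix with $\|Z\|_F=1$. The number $\operatorname{tr}(Z^*\widetilde GZ\widetilde G^T)$ is the Frobenius inner product of $\Sigma^{1/2}U^*\widetilde GU\Sigma^{1/2}$ and $\Sigma^{1/2}V^*\widetilde GV\Sigma^{1/2}$. Its modulus is at most the average of their squared norms. These squared norms equal the left side of (7) at $X=U\Sigma U^*$ and at $X=V\Sigma V^*$.

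Taking expectations, the operator $T(Z)=\mathbb E[\widetilde GZ\widetilde G^T]$ satisfies $w(T)\le\rho+16\gamma\epsilon$. By Theorem 2.2,
$$
\mathbb E\|B_\epsilon^{1/2}\Gamma_kB_\epsilon^{-1/2}\|_F^2=\langle T^k(I),I\rangle\le n\,w(T)^k,
$$
which proves (4). For (5), choose $\epsilon=\rho/(\rho+16\gamma k)$ and use $\epsilon^{d-1}I\preceq B_\epsilon\preceq I$ and $(1+1/k)^k<3$. ∎

**Remark 4.3.** The exponent $d-1$ is sharp for every $d\ge2$. Apply randomized Gauss–Seidel, with uniform sampling and $\omega=1$, to the system $y_1=0$, $y_i-y_{i-1}=0$ for $2\le i\le d$. This is a cascade of depth $d$ with $\rho=1-1/d$. Start from the all-ones vector. The last coordinate stays equal to $1$ until the sampled indices contain $1,2,\dots,d$ as a subsequence. Hence
$$
\mathbb E\|y^k\|^2\ge\mathbb P\big(\mathrm{Bin}(k,1/d)\le d-1\big)\ge\binom{k}{d-1}\frac{\rho^k}{(d-1)^{d-1}} .
$$

### 4.2 Divergence of all other methods

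Suppose the method is not a limit point. By Theorem 3.1(b), some product $W_0$ of $\ell$ reflections has an eigenvalue of modulus greater than $1$, since otherwise all traces would be bounded by $n$.

Put the family in block triangular form with irreducible diagonal families. One diagonal block of $W_0$ carries this eigenvalue, and $\|\Gamma_k\|$ is at least a constant times the norm of the corresponding block of $\Gamma_k$. To bound the growth of $\|\Gamma_k\|$ from below, we may therefore **assume that the family is irreducible**.

Let $\omega=2-\delta$ with $0<\delta<1$, and put $t=\delta-1$, so that $G_s=tI+(1-t)P_s$. For a subspace $V$ and a probability measure $\nu$ on $\mathbb R^n\setminus\{0\}$, define
$$
\mathcal C(V,r)=\{x\neq0:\operatorname{dist}(x,V)\le r\|x\|\},\qquad
\eta_\delta(\nu)=\max_s\sup_{E\text{ Borel}}|\nu(G_sE)-\nu(E)| .
$$
We first show that a nearly invariant measure cannot concentrate near a subspace. We then show that $W_0$ would force it to do so.

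**Lemma 4.4.** *Suppose that $\eta_\delta(\nu_\delta)\to0$ along a sequence $\delta\to0$. Then, for $0\le j<n$,*
$$
\mu_j(\delta):=\sup_{\dim V=j}\nu_\delta\big(\mathcal C(V,\delta^{2j+1})\big)\longrightarrow0 .
$$

*Proof.* We use induction on $j$. For $j=0$ the cone is empty, so let $j\ge1$. Write $\Pi$ for the orthogonal projection onto $V$, and let $\kappa=\max(1,\max_s\|P_s\|)$.

By irreducibility and compactness of the Grassmannian, there is $c_0>0$ with the following property. For every $V$ of dimension $j$, some $s$ makes $F=(I-\Pi)P_s\Pi$ satisfy $\|F\|\ge c_0$. Fix $V$ and such an $s$. Let $v\in V$ be a top right singular vector of $F$, and put
$$
V'=V\cap v^\perp,\qquad r=\delta^{2j+1},\qquad E=\mathcal C(V,r).
$$
We claim that for small $\delta$, uniformly in $V$ and in the integer $a\ge1$,
$$
E\cap G_s^{-2a}E\subseteq\mathcal C(V',\delta^{2j-1}). \tag{8}
$$

Indeed, $G_s^{2a}=t^{2a}I+(1-t^{2a})P_s$ has norm at most $\kappa$, and $1-t^{2a}\ge\delta$. If $x$ is a unit vector in the left side of (8), then $x$ and $G_s^{2a}x$ are both within $\kappa r$ of $V$. Hence $\operatorname{dist}(P_sx,V)\le2\kappa r/\delta$, and
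$$
c_0|\langle x,v\rangle|\le\|Fx\|\le3\kappa r/\delta .
$$
Thus $\operatorname{dist}(x,V')\le(1+3\kappa/c_0)\delta^{2j}$, which proves (8).

Fix an integer $m$ and write $\eta=\eta_\delta(\nu_\delta)$. Each of the sets $G_s^{-2i}E$, $1\le i\le m$, has measure at least $\nu_\delta(E)-2m\eta$. By (8), each pairwise intersection has measure at most $\mu_{j-1}+2m\eta$. Their union has measure at most one, so
$$
\mu_j\le\frac1m+2m\eta+m(\mu_{j-1}+2m\eta).
$$
Let $\delta\to0$ and then $m\to\infty$. ∎

**Lemma 4.5.** *There is $c_1>0$ such that, for all small $\delta$, every probability measure $\nu$ on $\mathbb R^n\setminus\{0\}$ satisfies $\eta_\delta(\nu)\ge c_1/\log(1/\delta)$.*

*Proof.* Otherwise there are $\delta\to0$ and measures $\nu_\delta$ with $\eta_\delta(\nu_\delta)\log(1/\delta)\to0$.

Choose $1<\alpha<\beta$ so that $W_0$ has an eigenvalue of modulus above $\beta$ and none with modulus in $[\alpha,\beta]$. Since $|\det W_0|=1$, it also has one of modulus below $\alpha$. Let $W_\delta$ be the same product with each $R_s$ replaced by $G_s$. Then $W_\delta\to W_0$.

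For small $\delta$, the spectral gap splits $\mathbb R^n$ into proper $W_\delta$-invariant subspaces $V^+$ and $V^-$, belonging to the large and small eigenvalues. Let $\Pi^\pm$ be the spectral projections. Apply Cauchy's formula to $W_\delta$ on $|z|=\alpha$ and to $W_\delta^{-1}$ on $|z|=1/\beta$. This gives a constant $C_1$, independent of $\delta$ and $h$, with
$$
\|W_\delta^h\Pi^-\|\le C_1\alpha^h,\qquad\|W_\delta^{-h}\Pi^+\|\le C_1\beta^{-h}.
$$

Let $r=\delta^{2n}$, and choose an integer $h=O(\log(1/\delta))$ with $(\beta/\alpha)^h\ge C_1^2/r^2$. A unit vector $x\notin\mathcal C(V^-,r)$ satisfies $r<\|\Pi^+x\|\le C_1\beta^{-h}\|W_\delta^hx\|$. Therefore
$$
\operatorname{dist}(W_\delta^hx,V^+)\le C_1\alpha^h\le r\|W_\delta^hx\| .
$$
So $W_\delta^h$, a product of $\ell h$ steps, maps the complement of $\mathcal C(V^-,r)$ into $\mathcal C(V^+,r)$. It follows that
$$
1\le\nu_\delta(\mathcal C(V^-,r))+\nu_\delta(\mathcal C(V^+,r))+\ell h\,\eta_\delta(\nu_\delta).
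$$
The first two terms tend to zero by Lemma 4.4, and the third by assumption. This is a contradiction. ∎

*Proof of Theorem 4.1(ii).* For invertible $G$, define the unitary operator
$$
(U_Gf)(x)=|\det G|^{-1/2}f(G^{-1}x)
$$
on $L^2(\mathbb R^n)$. Let $\mathcal U=\mathbb E[U_{G_s}]$, so that $\mathcal U^k=\mathbb E[U_{\Gamma_k}]$.

Given a unit vector $f\in L^2$, put $g=|f|$ and $d\nu=g^2\,dx$. The image of $\nu$ under $G$ has density $(U_Gg)^2$. By Cauchy–Schwarz, $\eta_\delta(\nu)\le2\max_s\|U_{G_s}g-g\|$. Lemma 4.5 now gives
$$
|\langle\mathcal Uf,f\rangle|\le\langle\mathcal Ug,g\rangle=1-\tfrac12\mathbb E\|U_{G_s}g-g\|^2\le1-\theta,
\qquad\theta=\frac{c_1^2\min_sp_s}{8\log^2(1/\delta)} .
$$
By Theorem 2.2, $w(\mathcal U^k)\le(1-\theta)^k$.

Let $f$ be the normalized indicator of the unit ball $\mathbb B$. For any invertible $\Gamma$,
$$
\langle U_\Gamma f,f\rangle=|\det\Gamma|^{1/2}\,\frac{\operatorname{vol}(\mathbb B\cap\Gamma^{-1}\mathbb B)}{\operatorname{vol}(\mathbb B)}\ge|\det\Gamma|^{1/2}\max(1,\|\Gamma\|)^{-n}.
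$$
We have $|\det\Gamma_k|\ge(1-\delta)^{nk}$, and $\delta=o(\theta)$ as $\delta\to0$. Hence, for small $\delta$,
$$
\mathbb E\big[\max(1,\|\Gamma_k\|)^{-n}\big]\le(1-\theta)^k(1-\delta)^{-nk/2}\le e^{-\theta k/2}.
$$
Markov's inequality gives $\mathbb P(\|\Gamma_k\|\le e^{\theta k/(4n)})\le e^{-\theta k/4}$. By Borel–Cantelli,
$$
\liminf_k \frac1k\log\|\Gamma_k\|\ge\frac{\theta}{4n}\qquad\text{almost surely.}
$$

Return to the original, possibly reducible, family, which inherits this growth. Fix a sample path. The set $\{x\in\mathbb B:\|\Gamma_kx\|<k^{-2}\|\Gamma_k\|\}$ lies in a slab of width $2k^{-2}$, so these sets have summable volumes. Almost every $x$ therefore satisfies $\|\Gamma_kx\|\ge k^{-2}\|\Gamma_k\|$ for all large $k$. Fubini's theorem completes the proof. ∎

*Proof of Theorem 4.1(iii).* For a limit point with $\lambda>0$, the mean squared errors are summable by (i). The errors therefore tend to zero almost surely.

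Conversely, assume convergence for all $y^0$ and $\omega$. By (ii), the method is a limit point. Taking the initial errors from a basis shows that $\Gamma_k\to0$ almost surely. If $\lambda=0$, then some nonzero vector is fixed by all the $Q_s$. Every $\Gamma_k$ then has the eigenvalue $1$, a contradiction. ∎

**Remark 4.6.** Part (ii) cannot be deduced by continuity from $\omega=2$. When $q=2$, the relations $R_s^2=I$ reduce a random product of $k$ reflections to one of length $o(k)$ almost surely. The growth exponent at $\omega=2$ is then zero. Unless the method is a limit point, the exponent is nevertheless positive just below $2$.

## 5 Examples

### 5.1 Randomized extended Kaczmarz

On its error space, REK has $d=2$ and $\lambda=\sigma_{\min}^2(A)/\|A\|_F^2$. Relaxing the joint $(z,x)$ step as in (1) gives mean squared error $O(k\rho^k)$ for every $\omega\in(0,2)$. At $\omega=1$, the one-step recursion of Du [2] gives the same order with a better constant.

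The factor $k$ is necessary. For $A=I_n$, the coordinate $x_i$ changes from $0$ to $b_i$ when row $i$ is first drawn at or after a draw of column $i$. Thus
$$
\mathbb E\|x^k-b\|^2=(1+k/n)(1-1/n)^k\|b\|^2 .
$$
In particular, the bound quoted in [8, Theorem 2.1], which has no such factor, does not hold as stated.

REK also shows that "limit point of SAP" cannot be replaced by "SAP" in Theorem 4.1(iii). Normalize $\|A\|_F=1$, and let $(u,v)$ be a singular pair with singular value $\sigma>0$. On the span of $(u,0)$ and $(0,v)$, the mean REK step is
$$
(1-\sigma^2)\begin{pmatrix}1&0\\-\sigma&1\end{pmatrix}.
$$
If $\operatorname{rank}A\ge2$, then $\sigma<1$ and this matrix is not diagonalizable. The mean step of a SAP method is $B$-self-adjoint, so REK is then not SAP for any $B$. The case of block diagonal $B$ is treated in [8].

### 5.2 Rank-one methods

Let $P_i=I-v_ia_i^T$ with $a_i^Tv_i=1$ for $1\le i\le q$, and put $C_{ij}=a_i^Tv_j$.

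**Proposition 5.1.** *This method is a limit point of SAP if and only if every component of $C$ is diagonally similar to a symmetric positive semidefinite matrix.*

*Proof.* The trace of $(I-P_{i_1})\cdots(I-P_{i_r})$ is the cyclic product $C_{i_1i_2}C_{i_2i_3}\cdots C_{i_ri_1}$.

Suppose the condition holds. The direct sum $C'$ of the symmetrized components has the same cyclic products as $C$, and it is the Gram matrix of unit vectors $u_i\in\mathbb R^q$. The trace of any product of the $R_i$ therefore differs by $n-q$ from that of the same product of the orthogonal matrices $I-2u_iu_i^T$. So Theorem 3.1(b) holds.

Conversely, in the form (3) each $I-Q_i$ is an orthogonal projection of trace one, say $u_iu_i^T$. Hence $C$ and $C'=(u_i^Tu_j)$ have the same cyclic products. We finish with the classical argument for diagonal similarity (cf. [3]). Within a component, every edge lies on a closed walk, and $C_{ij}C_{ji}=(C'_{ij})^2$. So $C$ and $C'$ have the same zero pattern there. The ratios $C_{ij}/C'_{ij}$ multiply to one along closed walks, and hence have the form $\xi_i/\xi_j$. ∎

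Randomized SOR for $Ax=b$ samples $i$ and sets $x_i\leftarrow x_i-\omega(A_{i:}x-b_i)/A_{ii}$.

**Corollary 5.2.** *Let $A$ be real and nonsingular with nonzero diagonal entries. Randomized SOR converges almost surely, from every starting point and for every $\omega\in(0,2)$, if and only if each component of $A$ can be made symmetric positive definite by scaling its rows. Otherwise it diverges as in Theorem 4.1(ii).*

*Proof.* Take $v_i=e_i$ and $a_i^T=A_{i:}/A_{ii}$. Then $C$ is $A$ with its rows scaled to give a unit diagonal. The matrix $I-\mathbb E[P_i]=\operatorname{diag}(p)\,C$ is invertible, as is each component $C_0$ of $C$. For invertible diagonal $D$, the matrix $DC_0D^{-1}$ is symmetric positive definite exactly when $D^2C_0$ is. Any row scaling that makes $C_0$ positive definite is positive, because $C_0$ has unit diagonal. Now apply Proposition 5.1 and Theorem 4.1. ∎

Thus randomized SOR diverges for $\omega$ near $2$ on $\begin{pmatrix}1&a\\-a&1\end{pmatrix}$, however small $a\ne0$ is.

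The corollary is false for the cyclic order. Consider
$$
A=\begin{pmatrix}I&-I\\-T&I\end{pmatrix},\qquad T=\frac14\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$
This matrix is consistently ordered, with Jacobi eigenvalues $\pm\frac12$ and $\pm\frac{\sqrt3}2$. Since these are real and lie in $(-1,1)$, Young's theorem [16] shows that cyclic SOR converges for all $\omega\in(0,2)$. However, $A$ has a single component and $A_{32}\ne0=A_{23}$. Randomized SOR therefore diverges for $\omega$ near $2$.

Kaczmarz's method with a mismatched adjoint [10] is the general rank-one method, with rows $a_i^T$ and update directions $v_i$.

**Corollary 5.3.** *Suppose that $\{a_i\}$ and $\{v_i\}$ each span $\mathbb R^n$, and that $C$ has a single component. The method converges almost surely, from every starting point and for every $\omega\in(0,2)$, if and only if there is a symmetric positive definite $B$ with $Bv_i$ parallel to $a_i$ for all $i$.*

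*Proof.* A nonzero invariant subspace contains some $x$ with $a_j^Tx\ne0$ for some $j$, and so it contains $v_j$. It then contains $v_i$ whenever $C_{ij}\ne0$, and hence all the $v_i$. The family is thus irreducible, so by Theorem 3.1 it is a limit point exactly when it is SAP.

The matrix $Bv_ia_i^T$ is symmetric exactly when $Bv_i$ is parallel to $a_i$. In that case $\lambda>0$, because the $a_i$ span $\mathbb R^n$. Now apply Theorem 4.1(iii). ∎

## 6 Conclusion and Future Work

Among nondegenerate projection methods, the limit points of SAP are exactly those that converge under every relaxation in $(0,2)$. They share the triangular structure of REK, and each additional level costs at most one power of $k$ in the SAP bound.

Several questions remain. The constants in Theorem 4.1(ii) come from compactness, and an explicit estimate of the threshold for divergence would be useful. We do not claim that the rate $1/\log^2(1/\delta)$ is optimal, and the two-dimensional results [1, 6] suggest $1/\log(1/\delta)$. Our proofs also assume finitely many projections sampled independently, which leaves continuous sketch distributions and random reshuffling open.
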